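# Approximating the Multilinear Extension via Bounded Independence: The Case of Monotone Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much independence is needed in the sampling that defines the multilinear extension $\mathcal L_f$ of a monotone deep submodular function (DSF) $f$. We show that every $k$-wise independent distribution with marginals $x$ gives $f$ the mean $(1\pm O(k^{-1/2}\log^{5/2}k))\,\mathcal L_f(x)$. The constant is absolute. It does not depend on the ground set, the depth, the width, the weights, the concave functions, or $x$. The same bound holds for the Wasserstein distance between the laws of $f$. It also holds under a weaker, approximate form of independence, for which the exponent $1/2$ is optimal. For exact $k$-wise independence, inverse-polynomial error is unavoidable, but we do not determine the best exponent. The result fails for general monotone submodular functions, even when $k$ is linear in the size of the ground set. As a consequence, the multilinear extension of a monotone DSF has a deterministic polynomial-time approximation scheme that uses only non-adaptive value queries.

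## 1 Introduction

Deep submodular functions [2] are built by alternating non-negative weighted sums with concave functions. They include coverage, facility location, and the rank functions of laminar matroids. Bai, Noble and Bilmes [1] maximize a DSF $f$ over a matroid by maximizing its concave extension $F$ and applying pipage rounding [3]. Their analysis rests on the inequality

$$(1-\delta)\big[1-|V^{(1)}|\exp(-\delta^2\Delta(x)/2)\big]F(x)\le \mathcal L_f(x)\le F(x).$$

Here $V^{(1)}$ is the first layer, and $\Delta(x)$ is the smallest ratio of a first-layer unit's mean input to its largest weight.

Their proof uses independence only for a Chernoff bound at each first-layer unit, and such bounds survive under limited independence [4]. So when $\Delta(x)\gg\log|V^{(1)}|$, a sampler with limited independence gives $f$ nearly the right mean, because both means are close to $F(x)$. Outside this regime, $F(x)$ can be arbitrarily larger than $\mathcal L_f(x)$, and the argument says nothing. Can a sufficiently deep and wide DSF then tell bounded independence from full independence?

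We show that it cannot. For relative error $\epsilon$, it suffices to use $O(\epsilon^{-2}\log^5(1/\epsilon))$-wise independence, simultaneously for all monotone DSFs and at every $x$.

**Related work.** Bounded independence fools combinatorial rectangles [5], and hence coverage functions. It also fools halfspaces [6] and functions of a few halfspaces [7], which handles one concave layer with additive error. For Boolean circuits, the known bounds grow with both size and depth [8].

The closest result we know for a deep class of submodular functions is due to Gupta, Hu, Kehne and Levin [9]. They give constant-factor contention resolution for laminar matroids under pairwise independence, and treat $k$-wise independence for a single item. In the other direction, pairwise independence can lose a factor of the order of the rank for linear matroids [10], and $k$-wise independence can lose an unbounded factor for non-monotone submodular functions [11]. Ramachandra [12] compares the *best* distribution of limited independence with the concave closure, whereas our bound concerns *every* such distribution. Buchbinder and Feldman [13] derandomize submodular maximization by working with a different extension, without evaluating $\mathcal L_f$ at arbitrary points.

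Our proof borrows three ideas. Separating large coordinates from small ones is standard for halfspaces [6] and in junta theorems [14]. Sampling at a reduced rate and then amplifying is used by Goemans and Vondrák [15]. The dyadic maximal inequality is that of Rademacher and Menshov. The new work lies in preventing the error from accumulating over layers, and in making it relative to $\mathcal L_f(x)$.

## 2 Background and Problem Setup

### 2.1 Samplers

Let $V=\{1,\dots,n\}$, and write $\xi_e=\mathbf 1[e\in A]$ for $A\subseteq V$. A **DSF** is obtained from the functions $\xi_e$ by finitely many operations of two kinds: non-negative weighted sums, and composition with a non-decreasing concave $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. In particular, all DSFs in this paper are monotone.

Fix $x\in[0,1]^n$. Let $\nu=D_x$ be the product distribution with marginals $x$, so that $\mathcal L_f(x)=E_\nu f$. Put $x(B)=\sum_{e\in B}x_e$ and $x^S=\prod_{e\in S}x_e$. For a distribution $\mu$ of $A$, let $\mu_B$ be the law of $A\cap B$.

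**Definition 1.** Let $\mu$ have marginals $x$. It is *$k$-wise independent* if $\mu_B=\nu_B$ whenever $|B|\le k$. It is *$\kappa$-local* if

$$\sum_{T:\,S\subseteq T\subseteq B}|\mu_B(T)-\nu_B(T)|\le \frac{x^S}{\kappa}\qquad\text{whenever } S\subseteq B,\ |S|\le2,\ x(B)\le\kappa. \tag{1}$$

Lemma 4 shows that $k$-wise independence implies $\Omega(k)$-locality. We measure error by the Wasserstein distance

$$W_\mu(f)=\sup_{\psi\ 1\text{-Lipschitz}}|E_\mu\psi(f)-E_\nu\psi(f)|\ \ge\ |E_\mu f-\mathcal L_f(x)|.$$

### 2.2 Tree form of a DSF

Consider a finite rooted tree whose internal nodes have capacities $b_v\in(0,\infty]$. For a vector $y\ge0$ indexed by the leaves $\lambda$, define

$$G_\lambda(y)=y_\lambda,\qquad Z_v(y)=\sum_{u\text{ child of }v}G_u(y),\qquad G_v(y)=\min(b_v,Z_v(y)),$$

and let $G=G_{\rm root}$. A leaf is *open* at $y$ if $Z_v(y)<b_v$ for every internal node $v$ above it. It is *weakly open* if $Z_v(y)\le b_v$ for every such $v$.

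Give each leaf a label $e(\lambda)\in V$ and a weight $w_\lambda\ge0$, and set $w[A]_\lambda=w_\lambda\xi_{e(\lambda)}$. Let $m_v(e)$ be the total weight of the leaves labelled $e$ in the subtree of $v$.

**Definition 2.** A *tree function* is a function $g(A)=G(h+w[A])$, where $h\ge0$ is a fixed vector. Its *load* at $x$ is $\sum_\lambda x_{e(\lambda)}w_\lambda$.

**Lemma 1.**

(a) If $0\le y\le y'$ and $h\ge0$, then
$$0\le G(y'+h)-G(y')\le G(y+h)-G(y)\le\sum_{\lambda\text{ open at }y}h_\lambda .$$

(b) For every $h\ge0$ there is $0\le\bar h\le h$ whose sum over the subtree of each internal node $v$ is at most $b_v$, such that $\sum_\lambda\bar h_\lambda=G(h)$ and $G(y+\bar h)=G(y+h)$ for all $y\ge0$.

(c) Every DSF can be written as $G(w[A])$, with $m_v(e)\le b_v$ for all internal $v$ and all $e$.

*Proof.* (a) Use induction from the leaves. The inequalities are preserved by sums. They are preserved by $\min(b_v,\cdot)$ because this function is concave, non-decreasing, 1-Lipschitz, and constant on $[b_v,\infty)$.

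(b) Let $\bar h_\lambda=h_\lambda\prod_{v\text{ above }\lambda}G_v(h)/Z_v(h)$, with $0/0=1$. The sum of $\bar h$ below $v$ is at most $G_v(h)$, with equality at the root. Thus $\bar h$ is never truncated, and $G(\bar h)=\sum_\lambda\bar h_\lambda=G(h)$. By (a), $0\le G(y+h)-G(y+\bar h)\le G(h)-G(\bar h)=0$.

(c) Each $\phi$ receives finitely many values, and on these it agrees with a non-negative combination of functions $\min(b,\cdot)$. Unfold the network into a tree, and push the weights to the leaves using $c\min(b,t)=\min(cb,ct)$. Finally, $w[A]=\sum_{e\in A}w[\{e\}]$. By (b), replacing each vector $w[\{e\}]$ by its barred version leaves the function unchanged and gives $m_v(e)\le b_v$. ∎

The tree may be very large. It is used only in the analysis.

## 3 Bounded Independence for DSFs

**Theorem 1.** There is an absolute constant $C$ such that, for every DSF $f$, every $x\in[0,1]^n$, every $\kappa\ge2$, and every $\kappa$-local $\mu$ with marginals $x$,

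$$|E_\mu f-\mathcal L_f(x)|\le W_\mu(f)\le C\,\frac{\log^{5/2}\kappa}{\sqrt\kappa}\,\mathcal L_f(x).$$

The same holds with $k$ in place of $\kappa$ for every $k$-wise independent $\mu$ with marginals $x$, where $k\ge2$.

The load of a DSF can be far larger than $\mathcal L_f(x)$. The first step of the proof removes this excess.

**Lemma 2.** For every DSF $f$, every $x$, and every integer $J\ge1$, there are tree functions $f^-\le f\le f^+$, each of load at most $4J\mathcal L_f(x)$, with $E_\nu(f^+-f^-)\le2^{1-J}\mathcal L_f(x)$.

The second step bounds the error in terms of the load alone.

**Lemma 3.** There are absolute constants $C_1,\kappa_0$ with the following property. If $g$ is a tree function of load $\ell$ at $x$, and $\mu$ is $\kappa$-local with marginals $x$ and $\kappa\ge\kappa_0$, then $W_\mu(g)\le C_1\ell\,\kappa^{-1/2}\log^{3/2}\kappa$.

The next result shows how far Theorem 1 could be improved.

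**Theorem 2.** Let $x=(\frac12,\dots,\frac12)$.

(a) For every sufficiently large $\kappa$, there are $n$, a $\kappa$-local $\mu$, and a DSF $f$ with $|E_\mu f-\mathcal L_f(x)|=\Omega\big(\frac1{\sqrt\kappa\log\kappa}\big)\mathcal L_f(x)$.

(b) For every $k\ge2$ and $n=k+1$, there is a $k$-wise independent $\mu$ for which one DSF has $W_\mu(f)\ge\mathcal L_f(x)/(k+1)$, and another has $|E_\mu f-\mathcal L_f(x)|=\Omega(k^{-3/2})\mathcal L_f(x)$.

(c) For every sufficiently large even $n$, there are a normalized monotone submodular $f$ and an $\lfloor n/10\rfloor$-wise independent $\mu$ with $E_\mu f\ge1.001\,\mathcal L_f(x)$.

In each case $\mathcal L_f(x)>0$.

Thus Theorem 1 is tight up to logarithms for local samplers. For exact $k$-wise independence, the worst relative Wasserstein error lies between $\Omega(1/k)$ and $\tilde O(k^{-1/2})$, and we leave this gap open.

**Corollary 1.** Given $x$ and $0<\epsilon<1/2$, one can deterministically construct sets $A_i$ and weights $p_i\ge0$, using $n^{O(\epsilon^{-2}\log^5(1/\epsilon))}$ arithmetic operations, such that
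$$\Big|\sum_ip_if(A_i)-\mathcal L_f(x)\Big|\le\epsilon\,\mathcal L_f(x)\qquad\text{for every DSF } f \text{ on } V.$$
For $x=(\frac12,\dots,\frac12)$, a family of $2^{\tilde O(\epsilon^{-2})}(\log n)^{O(1)}$ sets suffices.

## A Proof of Theorem 1

We first relate the two notions of independence, using the inclusion–exclusion argument of [5].

**Lemma 4.** For $k\ge3$, a $k$-wise independent distribution is $\frac{k-2}{12}$-local.

*Proof.* Put $r=k-2$ and $\kappa=r/12$, and fix $S\subseteq B$ as in (1). Let $s_j(Q)$ be the $j$-th elementary symmetric polynomial in $(x_e)_{e\in Q}$.

Suppose $|T\setminus S|=t<r$. By the Bonferroni inequalities, $\Pr[A\cap B=T]$ lies between its inclusion–exclusion sums of orders $r-t-1$ and $r-t$. Every term involves at most $k$ elements, so these sums agree under $\mu$ and $\nu$. Hence
$$|\mu_B(T)-\nu_B(T)|\le x^Ts_{r-t}(B\setminus T).$$
Summing over all $T$ with this value of $t$ gives $\binom rt x^Ss_r(B\setminus S)$.

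By a union bound, the sets $T\supseteq S$ with $|T\setminus S|\ge r$ have total mass at most $x^Ss_r(B\setminus S)$ under each distribution. So the left side of (1) is at most
$$(2^r+1)\,x^S\,\frac{\kappa^r}{r!}\le2x^S\Big(\frac{6\kappa}r\Big)^r=2^{1-r}x^S\le\frac{x^S}\kappa.\qquad∎$$

*Proof of Theorem 1.* Write $L=\mathcal L_f(x)$. Lemma 2 with $J=1$ gives, for any $\mu$ with marginals $x$,
$$E_\mu f\le f^+(\emptyset)+4L\le6L.$$
Thus $W_\mu(f)\le E_\mu f+E_\nu f\le7L$. We may therefore assume that $\kappa$ or $k$ is large. By Lemma 4, it suffices to treat $\kappa$-local $\mu$.

Apply Lemma 2 with $J=\lceil\log_2\kappa\rceil$. Since $0\le f-f^-\le f^+-f^-$,

$$\begin{aligned}W_\mu(f)&\le W_\mu(f^-)+E_\mu(f^+-f^-)+E_\nu(f^+-f^-)\\&\le2W_\mu(f^-)+W_\mu(f^+)+2E_\nu(f^+-f^-).\end{aligned}$$

By Lemma 3, this is at most $\big(12JC_1\kappa^{-1/2}\log^{3/2}\kappa+4/\kappa\big)L$. ∎

## B Proof of Lemma 2

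The idea is to keep the leaves that are often open and discard those that are often blocked. The next lemma will bound the load of the leaves we keep.

**Lemma 5.** Suppose $m_v(e)\le b_v$ for all internal $v$ and all $e$. Fix $A$. For $e\in A$, let $o(e)$ be the total weight of the leaves labelled $e$ that are weakly open at $w[A\setminus e]$. Then $\sum_{e\in A}o(e)\le2G(w[A])$.

*Proof.* Define $o_v(e)$ in the same way for the subtree rooted at $v$, and let $i_v(e)=G_v(w[A])-G_v(w[A\setminus e])\ge0$. We prove by induction that

$$\sum_{e\in A}\big(o_v(e)+i_v(e)\big)\le2G_v(w[A]). \tag{2}$$

At a leaf this is an equality. At an internal node, let $o'(e)$ and $i'(e)$ be the sums over the children, and let $Z=Z_v(w[A])$. By induction, $\sum_{e\in A}(o'(e)+i'(e))\le2Z$. If $Z\le b_v$, then $o_v=o'$ and $i_v=i'$, and we are done.

Otherwise let $\delta=Z-b_v>0$ and $P=\{e\in A:i'(e)\ge\delta\}$. Outside $P$, we have $o_v(e)=i_v(e)=0$. On $P$, we have $o_v(e)=o'(e)$ and $i_v(e)=i'(e)-\delta$.

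If $|P|\ge2$, the left side of (2) is at most $2Z-2\delta=2b_v$. If $|P|\le1$, it is at most $2b_v$, because $o_v(e)\le m_v(e)\le b_v$ and $i_v(e)\le b_v$. ∎

*Proof of Lemma 2.* Write $f(A)=G(w[A])$ as in Lemma 1(c). Discarding a leaf can open other leaves, so we choose the retained weights as a fixed point.

Let $R\sim D_{x/J}$. For $r\in\prod_\lambda[0,w_\lambda]$, let $p_\lambda(r)\le\bar p_\lambda(r)$ be the probabilities that $\lambda$ is open and weakly open, respectively, at $r[R]$. Define

$$\Gamma_\lambda(r)=\begin{cases}\{w_\lambda\}&\text{if }p_\lambda(r)>1/2,\\ \{0\}&\text{if }\bar p_\lambda(r)<1/2,\\ [0,w_\lambda]&\text{otherwise.}\end{cases}$$

The function $p_\lambda$ is lower semicontinuous and $\bar p_\lambda$ is upper semicontinuous, so the first two cases describe disjoint open sets. Hence $\prod_\lambda\Gamma_\lambda$ has a closed graph and non-empty convex values. Kakutani's fixed point theorem gives $r$ such that

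$$r_\lambda>0\ \Rightarrow\ \bar p_\lambda(r)\ge\tfrac12,\qquad\qquad r_\lambda<w_\lambda\ \Rightarrow\ p_\lambda(r)\le\tfrac12. \tag{3}$$

Put $h=w-r$, $f^-(A)=G(r[A])$ and $f^+(A)=G(h+r[A])$. Then $f^-\le f\le f^+$.

We first bound their common load. A leaf that is weakly open at $r[R]$ is also weakly open at $r[R\setminus e(\lambda)]$, and the latter event is independent of whether $e(\lambda)\in R$. By (3) and Lemma 5, applied with the weights $r\le w$,

$$\frac12\sum_\lambda\frac{x_{e(\lambda)}}J\,r_\lambda\le E\sum_{e\in R}o(e)\le2EG(r[R])\le2\mathcal L_f(x).$$

So the load is at most $4J\mathcal L_f(x)$.

Next we bound the gap. A sample $A\sim\nu$ can be coupled to contain the union of $J$ independent copies of $R$. A leaf that is open at $r[A]$ is open for each copy. By (3), every leaf with $h_\lambda>0$ is therefore open at $r[A]$ with probability at most $2^{-J}$. Lemma 1(b) gives $f^+(A)=G(\bar h+r[A])$, so Lemma 1(a) yields

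$$E_\nu(f^+-f^-)\le2^{-J}\sum_\lambda\bar h_\lambda=2^{-J}G(h)\le2^{-J}E_\nu f^+.$$

It follows that $E_\nu f^+\le2E_\nu f^-\le2\mathcal L_f(x)$, and the claimed gap follows. ∎

## C Proof of Lemma 3

Consider first a modular function with mean $\ell$. The elements of weight above $\theta\ell$ have total marginal at most $1/\theta$, so (1) controls them. Replacing the rest by their mean costs about $\ell\sqrt\theta$, by a variance bound. Doing this separately at each layer would incur that cost once per layer. We avoid the accumulation by following a random path down the tree, along which an element becomes large for the first time at most once.

Let $g(A)=G(h+w[A])$. We may assume that $\ell>0$, and that $w_\lambda=0$ whenever $x_{e(\lambda)}=0$. Set
$$d=\lceil\log_2\kappa\rceil,\qquad\theta=4d/\kappa,$$
and take $\kappa_0\ge2$ large enough that $\theta<1$.

**Definition 3.** Let $\ell_v=\sum_ex_em_v(e)$. An element $e$ is *large* at $v$ if $m_v(e)>\theta\ell_v$. Let $B_v$ be the set of elements that are large at $v$ or at an ancestor of $v$. Let $\operatorname{new}(v)=B_v\setminus B_{v^-}$, where $v^-$ is the parent of $v$, with $B_{v^-}=\emptyset$ at the root. The *random path* starts at the root and moves from $v$ to its child $u$ with probability $\ell_u/\ell_v$, until it reaches a leaf.

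The path visits $v$ with probability $\ell_v/\ell$. Also, $x(B_{\rm root})\le1/\theta\le\kappa$, and a leaf of positive weight has $e(\lambda)\in B_\lambda$. The nodes at which a given element is new are pairwise incomparable. Therefore

$$\sum_{u\text{ strictly below }v:\ e\in\operatorname{new}(u)}m_u(e)\ \le\ m_v(e)\,\mathbf 1[e\notin B_v]\ \le\ \theta\ell_v. \tag{4}$$

Call $v$ *crowded* if $x(B_v)>\kappa/2$. Descendants of crowded nodes are crowded.

**Lemma 6.** The random path ends at a crowded leaf with probability at most $1/\kappa$.

*Proof.* Let $X=x(B_\lambda)$ for the final leaf $\lambda$. Conditional on visiting $v$, the mean of $X-x(B_{v^-})$ is

$$\sum_{u\text{ at or below }v}\frac{\ell_u}{\ell_v}\,x(\operatorname{new}(u))\ \le\ \frac1{\theta\ell_v}\sum_ex_e\sum_{\substack{u\text{ at or below }v\\ e\in\operatorname{new}(u)}}m_u(e)\ \le\ \frac1\theta.$$

For $t\ge0$, condition on the first node of the path with $x(B_v)>t$. Markov's inequality gives $\Pr[X>t+2/\theta]\le\frac12\Pr[X>t]$. Since $\kappa/2=2d/\theta$, we obtain $\Pr[X>\kappa/2]\le2^{-d}$. ∎

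Let $\tilde g$ be obtained by setting the weights of crowded leaves to zero, and let $\tilde g_v$ be its value at node $v$. We keep $h,m_v,\ell_v,B_v$ as originally defined. By Lemma 6,

$$E_\mu|g-\tilde g|\le\sum_{\lambda\text{ crowded}}\ell_\lambda\le\ell/\kappa. \tag{5}$$

We now replace each node by a function of its large elements. Let $E_B$ average out the coordinates outside $B$ according to $\nu$. Define

$$U_\lambda=\tilde g_\lambda,\qquad U_v=\min\Big(b_v,\sum_{u\text{ child of }v}E_{B_v}U_u\Big),\qquad U=U_{\rm root}.$$

By induction, $U_v$ depends only on $A\cap B_v$, and flipping $\xi_e$ changes it by at most $m_v(e)$. If $v$ is crowded or $\ell_v=0$, then $U_v$ and $\tilde g_v$ are the same constant.

For a child $u$ of a node $v$ with $\ell_v>0$, put $H_u=U_u-E_{B_v}U_u$, and let
$$N_v=\frac1{\ell_v}\sum_{u\text{ child of }v}H_u.$$
The function $H_u$ depends only on $A\cap B_u$ and vanishes if $u$ is crowded. Pointwise,

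$$|H_u|\le\sum_{e\in\operatorname{new}(u)}m_u(e)(\xi_e+x_e). \tag{6}$$

Let $v_1,\dots,v_s$ be the internal nodes of the random path. For an interval $I\subseteq[1,s]$, write $N_I=\sum_{i\in I}N_{v_i}$.

**Lemma 7.** For every $A$, we have $|\tilde g-U|\le\ell\,E_{\rm path}\max_{0\le j\le s}|N_{[1,j]}|$.

*Proof.* The function $\min(b_v,\cdot)$ is non-decreasing and 1-Lipschitz. So for each internal $v$ with $\ell_v>0$ there is $t_v\in[0,1]$, depending on $A$, such that
$$\tilde g_v-U_v=t_v\Big(\ell_vN_v+\sum_{u\text{ child of }v}(\tilde g_u-U_u)\Big).$$
Expanding down to the leaves gives
$$\tilde g-U=\ell\,E_{\rm path}\sum_{i=1}^st_{v_1}\cdots t_{v_i}N_{v_i}.$$
The coefficients are non-increasing and lie in $[0,1]$. By summation by parts, the inner sum is a convex combination of the prefix sums $N_{[1,j]}$, $0\le j\le s$. ∎

For a fixed path and an interval $I$, define

$$a_I(e)=\sum_{i\in I}\ \sum_{\substack{u\text{ child of }v_i\\ e\in\operatorname{new}(u)}}\frac{m_u(e)}{\ell_{v_i}},\qquad\alpha_I=\sum_ex_ea_I(e),\qquad\sigma_I^2=\sum_ex_ea_I(e)^2,$$

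and let $q_I=2\sigma_I^2+4\alpha_I^2/\kappa$. We omit the subscript when $I=[1,s]$. Since $a_I(e)$ is non-negative and additive in $I$, any family of disjoint intervals satisfies $\sum_Iq_I\le q$.

**Lemma 8.** For each fixed path, $E_\mu\max_j|N_{[1,j]}|\le(d+3)\sqrt q+2\alpha/\kappa$.

*Proof.* We first bound second moments under $\nu$. Order $V$ so that the nested sets $B_{v_1}\subseteq\dots\subseteq B_{v_s}$ are initial segments. For a child $u$ of $v_i$, the Doob martingale of $U_u$ in this order gives
$$H_u=\sum_{e\in\operatorname{new}(u)}c_{u,e}(\xi_e-x_e).$$
Here $c_{u,e}$ depends only on the coordinates before $e$, and $|c_{u,e}|\le m_u(e)$. The same order serves all children of all nodes on the path. Thus $N_I$ is a sum of martingale differences, and the coefficient of $\xi_e-x_e$ has absolute value at most $a_I(e)$. Hence $E_\nu N_I^2\le\sigma_I^2$.

To pass to $\mu$, expand $N_I^2$ into products $H_uH_{u'}$. A non-zero product depends only on $B=B_u\cup B_{u'}$, and $x(B)\le\kappa$ because neither node is crowded. For $e,e'\in B$, condition (1) bounds the integral of $(\xi_e+x_e)(\xi_{e'}+x_{e'})$ against $|\mu_B-\nu_B|$ by
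$$\big(4x_ex_{e'}+\mathbf 1[e=e']x_e\big)/\kappa.$$
Combining this with (6) and summing gives

$$E_\mu N_I^2\le\sigma_I^2+(4\alpha_I^2+\sigma_I^2)/\kappa\le q_I. \tag{7}$$

Let $Y_I=\sum_ea_I(e)(\xi_e-x_e)$. Condition (1) with $S=B=\{e,e'\}$, and inequality (6), give respectively

$$E_\mu Y_I^2\le\sigma_I^2+\alpha_I^2/\kappa\le q_I,\qquad\qquad|N_{I'}|\le2\alpha_I+Y_I\quad\text{for all }I'\subseteq I. \tag{8}$$

If $\alpha=0$, all the $N_I$ vanish. Otherwise, for each $j=1,\dots,2^d-1$, mark the first index $i$ with $\alpha_{[1,i]}\ge j\alpha/2^d$. Divide the path into blocks, consisting of single marked indices and maximal unmarked runs. Every unmarked run has $\alpha_I\le\alpha/2^d\le\alpha/\kappa$. Pad with empty blocks to obtain exactly $2^{d+1}$ blocks, and group them dyadically into $d+2$ levels.

Every prefix is a disjoint union of at most one interval from each level and part of one unmarked run. Therefore

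$$\max_j|N_{[1,j]}|\le\sum_{\text{levels}}\Big(\sum_{I\text{ in the level}}N_I^2\Big)^{1/2}+\frac{2\alpha}\kappa+\Big(\sum_{I\text{ unmarked run}}Y_I^2\Big)^{1/2}.$$

By (7), (8) and Jensen's inequality, each of these $d+3$ square roots has mean at most $\sqrt q$. ∎

*Proof of Lemma 3.* It remains to average over the path. Write $a_i=a_{\{i\}}(e)$, which is determined by $v_i$. Inequality (4) gives
$$E_{\rm path}\Big[\sum_{j\ge i}a_j\ \Big|\ v_1,\dots,v_i\Big]\le\theta,\qquad E_{\rm path}\sum_ia_i\le\frac{m_{\rm root}(e)}\ell.$$
Since $(\sum_ia_i)^2\le2\sum_ia_i\sum_{j\ge i}a_j$, it follows that $E_{\rm path}\,a(e)^2\le2\theta\,m_{\rm root}(e)/\ell$. Multiplying by $x_e$ and summing over $e$, we obtain
$$E_{\rm path}\,\alpha\le1,\qquad E_{\rm path}\,\sigma^2\le2\theta,\qquad E_{\rm path}\sqrt q\le2\sqrt\theta+2/\sqrt\kappa.$$
Now (5) and Lemmas 7 and 8 give

$$E_\mu|g-U|\le\ell\Big(\frac3\kappa+2(d+3)\big(\sqrt\theta+\kappa^{-1/2}\big)\Big)=O\big(\ell\,\kappa^{-1/2}\log^{3/2}\kappa\big).$$

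The same bound holds under $\nu$, since $\nu$ is $\kappa$-local and $U$ does not depend on $\mu$.

Finally, $U$ depends only on $B_{\rm root}$, and every 1-Lipschitz $\psi$ satisfies
$$|\psi(U(A))-\psi(U(\emptyset))|\le\sum_{e\in B_{\rm root}}m_{\rm root}(e)\,\xi_e.$$
Condition (1) with $S=\{e\}$ therefore gives $W_\mu(U)\le\ell/\kappa$. The lemma follows from
$$W_\mu(g)\le W_\mu(U)+E_\mu|g-U|+E_\nu|g-U|.\qquad∎$$

## D Cases That Limit the Bound

One might suspect that the rate $\kappa^{-1/2}$ is an artifact of the variance bound, or that submodularity alone implies Theorem 1. The examples below rule out both possibilities and prove Theorem 2.

*Proof of (a).* Let $n=4\lceil\kappa\rceil$, $t=\sqrt{32\ln n/n}$ and $s=|A|-n/2$. Define
$$\mu(A)=\nu(A)\,\frac{1+\cos(ts)}{1+\gamma},\qquad\gamma=E_\nu\cos(ts)=\cos^n(t/2)\in[0,n^{-4}].$$
This distribution is invariant under complementation, so its marginals are $1/2$. If $x(B)\le\kappa$, then $|B|\le n/2$, and
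$$|E_B\cos(ts)|\le\cos^{n/2}(t/2)\le\exp(-t^2n/16)=n^{-2}.$$
Thus $|\mu_B/\nu_B-1|\le2n^{-2}\le1/\kappa$, and $\mu$ is $\kappa$-local.

Choose an integer multiple $R$ of $\pi/t$ in $[2\sqrt n,3\sqrt n]$. Let $K(j)=\cos(t(j-n/2))$ for $|j-n/2|\le R$, and extend it continuously by constants. Its derivative is continuous, so its second differences satisfy
$$\sum_b|\Delta^2K(b)|\le\int|K''|\le6\sqrt n\,t^2.$$

Since $n$ is even, $E_\nu\cos^2(ts)=\frac12+\frac12\cos^nt\ge\frac12$. Hence $E_\mu\cos(ts)-E_\nu\cos(ts)\ge\frac12-o(1)$. Also, $|\mu/\nu-1|\le1$, and $\nu(|s|>R)\le1/16$ by Chebyshev's inequality. Therefore $E_\mu K(|A|)-E_\nu K(|A|)\ge1/4$ for large $n$.

On $\{0,\dots,n\}$, the function $K(j)$ equals an affine function minus $\sum_{b=1}^{n-1}\Delta^2K(b)\min(j,b)$. The affine part has the same mean under both distributions. So for some $b$, the DSF $f(A)=\min(|A|,b)$ has
$$|E_\mu f-E_\nu f|\ge\frac1{24\sqrt n\,t^2}=\frac{\sqrt n}{768\ln n}.$$
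Since $\mathcal L_f(x)\le n/2$, the claim follows. ∎

*Proof of (b).* Let $\mu$ be uniform on the sets of even size. For $f(A)=|A|$, take $\psi$ to be the distance to the nearest even integer. This gives $W_\mu(f)\ge1/2=\mathcal L_f(x)/n$.

For $f(A)=\min(|A|,b)$ with $b=\lfloor n/2\rfloor$, summing by parts twice gives
$$|E_\mu f-E_\nu f|=2^{-n}\Big|\sum_j(-1)^j\binom nj\min(j,b)\Big|=2^{-n}\binom{n-2}{b-1}=\Theta(n^{-1/2}).$$
Again $\mathcal L_f(x)\le n/2$. ∎

*Proof of (c).* Take a binary linear code $\mathcal C$ of dimension $n/2$ whose distance and dual distance exceed $n/10$. A random subspace works by a union bound, since the binary entropy of $1/10$ is below $1/2$. The uniform distribution $\mu$ on $\mathcal C$ is $\lfloor n/10\rfloor$-wise independent. Put $\rho=\lfloor n/20\rfloor-1$, and define
$$g(A)=\max\big(0,\rho-\operatorname{dist}(A,\mathcal C)\big)^2,\qquad f(A)=3n|A|-|A|^2+g(A)-\rho^2.$$

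At most one codeword is at distance less than $\rho$ from any given two-dimensional face of the cube. So the mixed second differences of $g$ have absolute value at most $2$, and its first differences have absolute value at most $2\rho$. The mixed second differences of $-|A|^2$ equal $-2$. Hence $f$ is submodular and monotone, with $f(\emptyset)=0$ and $\mathcal L_f(x)\le3n^2/2$.

The quadratic part has the same mean under $\mu$ and $\nu$. We have $E_\mu g=\rho^2$. On the other hand, $E_\nu g=o(n^2)$, because the balls of radius $\rho$ around the codewords cover an exponentially small fraction of the cube. The relative gain is therefore at least $1/600-o(1)$. ∎

## E Algorithm for Deterministic Evaluation

Algorithm 1 uses the sample-space construction of Koller and Megiddo [16].

**Algorithm 1: Evaluating the multilinear extension**

*Input:* a value oracle for a DSF $f$, marginals $x$, and an accuracy $\epsilon$.

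1. Choose the least $k\ge2$ with $Ck^{-1/2}\log^{5/2}k\le\epsilon$. Start with the point mass at $\emptyset$.
2. For $e=1,\dots,n$:
   - Split each atom $A$ of mass $p$ into $A\cup\{e\}$ and $A$, with masses $px_e$ and $p(1-x_e)$.
   - While the vectors $(\mathbf 1[S\subseteq A])_{|S|\le k}$ of the atoms are linearly dependent, move the masses along a dependence until one mass first vanishes, and delete that atom.
3. Return $\sum_ip_if(A_i)$ over the remaining atoms.

*Proof of Corollary 1.* The reduction step preserves the total mass and all moments of order at most $k$. It leaves at most $\sum_{j\le k}\binom nj$ atoms. The final distribution is therefore $k$-wise independent with marginals $x$, and it is found in $n^{O(k)}$ operations without querying $f$. Theorem 1 applies, with $k=O(\epsilon^{-2}\log^5(1/\epsilon))$.

For uniform marginals, Naor and Naor [17] construct a multiset of size $(2^m\delta^{-1}\log n)^{O(1)}$ whose projection on any $m$ coordinates is within $\delta$ of uniform in $\ell_1$. Take $m=2k$ and $\delta=1/(4k)$, and add all complements to make the marginals exact. The resulting distribution is $k$-local, so Theorem 1 applies again. ∎

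## References

[1] W. Bai, W. S. Noble, J. A. Bilmes. Submodular maximization via gradient ascent: the case of deep submodular functions. NeurIPS, 2018.

[2] J. Bilmes, W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[4] J. P. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 1995.

[5] G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms*, 1998.

[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

[7] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman. Fooling functions of halfspaces under product distributions. CCC, 2010.

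[8] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 2010.

[9] A. Gupta, J. Hu, G. Kehne, R. Levin. Pairwise-independent contention resolution. arXiv:2406.15876, 2024.

[10] S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection problems with pairwise independent priors. STOC, 2024.

[11] C. Chekuri, R. Ueltzen, J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[12] A. Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659, 2026.

[13] N. Buchbinder, M. Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. STOC, 2025.

[14] V. Feldman, J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.*, 2016.

[15] M. X. Goemans, J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms*, 2006.

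[16] D. Koller, N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.*, 1994.

[17] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
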